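\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sg}[1]{\|#1\|_{\mathrm{sg}}}
\newcommand{\head}[1]{\medskip\noindent{\tiny$\blacksquare$}~\textbf{#1}}

\title{Short Proofs of Discretization Bounds for\\ Diffusions on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Zhang and Sra bounded the Wasserstein error of Langevin MCMC on a manifold of bounded curvature by $\tilde O(\sqrt\delta)$, where $\delta$ is the stepsize. We give a short proof of their theorem. Its main step is to pull the Kolmogorov equation back to a tangent space, in divergence form, and integrate it against a Gaussian. The proof constructs no coupling of processes, uses no derivative of the curvature, and removes the logarithmic factors. A separate short induction proves their second theorem, on non-Gaussian walks, with a third moment bound in place of bounded smooth noise.
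\end{abstract}

\section{Introduction}
Let $\beta$ be a vector field on a Riemannian manifold $M$. The \emph{geometric stochastic differential equation}
\begin{equation}\label{e:sde}
 dy(t)=\beta(y(t))\,dt+dB^M_t
\end{equation}
describes the diffusion with generator $\cL=\frac12\Delta+\langle\beta,\nabla\,\cdot\,\rangle$. Langevin MCMC replaces it by the \emph{geometric Euler--Maruyama} chain
\begin{equation}\label{e:em}
 x_{k+1}=\Exp_{x_k}\bigl(\delta\beta(x_k)+\sqrt\delta\,\zeta_k\bigr),
\end{equation}
where, given the past, $\zeta_k$ is a standard Gaussian vector in $T_{x_k}M$.

Convergence as $\delta\to0$ is classical \citep{J}. The main theorem of \citet[Theorem~1]{CZS} makes it quantitative over long times, with constants that involve only intrinsic data. Their proof builds \eqref{e:sde} from coupled dyadic refinements of \eqref{e:em}, takes the limit of a discrete reflection coupling, and confines the chain by maximal inequalities. The conference version \citep{CZSb} has the same structure. The other analyses we know assume more about $M$. \citet{BLST} bound the weak error on compact manifolds. \citet{ZS} obtain pathwise bounds for submanifolds of $\mathbb R^n$ with bounded extrinsic geometry. Closest in spirit to our method, \citet{X} use a heat kernel parametrix to bound the one-step error in total variation; they require compactness, and their constants depend on the injectivity radius and on two derivatives of the curvature.

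\subsection*{Main Goals and Contributions of This Paper}
\head{Goal I.} Our principal aim is a short proof of Theorem~1 of \citet{CZS} from textbook facts. Our Theorem~\ref{t:main} has weaker hypotheses, a smaller exponential factor, and no dependence on $\log K$ or $\log(1/\delta)$, where $K$ is the number of steps. The printed statement omits an absolute constant that is necessary; see Section~\ref{s:disc}.

\head{Contributions associated with Goal I.}
\begin{itemize}
\item[--] We obtain the one-step error from a single integration by parts (Lemma~\ref{l:step}). The computation takes place on the whole tangent space and is unaffected by cut points or conjugate points.
\item[--] We observe that this error is $O(\delta^{3/2})$ as soon as $|\beta(x_k)|=O(\delta^{-1/2})$. So weak a bound follows from a pathwise recursion in which curvature does not appear (Lemma~\ref{l:drift}).
\end{itemize}
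The remaining ingredient, contraction of the diffusion, is known. We include a proof by the maximum principle.

\head{Goal II.} We also reprove Theorem~2 of \citet{CZS}, which compares many steps of a non-Gaussian walk with one Gaussian step. The proofs for the two goals are independent.

\head{Contribution associated with Goal II.}
\begin{itemize}
\item[--] By halving the time interval, we show that the walk is close to the exponential of a drift plus a Euclidean martingale with identity conditional covariance (Lemma~\ref{l:halve}). No smoothness of the noise is needed.
\end{itemize}

\section{Preliminaries: notation and key assumptions}
Throughout, $M$ is smooth, connected, complete, without boundary, and of dimension $d$. For $v\in T_xM$, let $\Gamma_v$ be parallel transport along $s\mapsto\Exp_x(sv)$, $0\le s\le1$. For random points $X,Y$, let $W_1(X,Y)$ be the minimum of $\E\dist(X,Y)$ over all couplings. The letter $\zeta$ denotes a standard Gaussian vector, and $C$ an absolute constant.

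\begin{assumption}\label{a:diss}
There are $m>0$, $q\in\mathbb R$ and $\R\ge0$ such that any points $x,y$ at distance $r>0$ are joined by a unit speed minimizing geodesic $\gamma$ with
\[
 \langle\beta(y),\gamma'(r)\rangle-\langle\beta(x),\gamma'(0)\rangle\le
 \begin{cases} qr,& r<\R,\\ -mr,& r\ge\R.\end{cases}
\]
\end{assumption}
\begin{assumption}\label{a:lip}
The field $\beta$ is $C^1$, and $|\nabla_v\beta|\le L|v|$ for all $v$, where $L>0$.
\end{assumption}
\begin{assumption}\label{a:sec}
All sectional curvatures lie in $[-L_R,L_R]$.
\end{assumption}
\begin{assumption}\label{a:ric}
$\Ric(v,v)\ge-L_{\Ric}|v|^2$ for all $v$, and $L_{\Ric}<2m$.
\end{assumption}

By Assumption~\ref{a:lip}, the parallel transport of $\beta(x)$ along a curve of length $\ell$ ending at $y$ is within $L\ell$ of $\beta(y)$. By Assumption~\ref{a:sec}, a Jacobi field $Y$ along $s\mapsto\Exp_x(sv)$, written in a parallel frame, satisfies
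\begin{equation}\label{e:jacobi}
 |Y(1)-Y(0)-Y'(0)|\le\bigl(\cosh(\sqrt{L_R}\,|v|)-1\bigr)\bigl(|Y(0)|+|Y'(0)|\bigr).
\end{equation}
Indeed, $Y(s)=Y(0)+sY'(0)-\int_0^s(s-\tau)\mathsf R(\tau)Y(\tau)\,d\tau$ with $\|\mathsf R\|\le L_R|v|^2$, and iterating this equation gives the series for $\cosh$.

Besides the first and second variation of length, we quote three facts.
\begin{enumerate}
\item[(F1)] $W_1(X,Y)$ is the supremum of $\E\phi(X)-\E\phi(Y)$ over bounded $1$-Lipschitz $\phi$ \citep[Ch.~1]{V}.
\item[(F2)] Let $P_t$ be the semigroup of \eqref{e:sde}, killed if it explodes. For bounded continuous $\phi$, the function $u=P_t\phi$ is bounded and continuous on $[0,\infty)\times M$. For $t>0$ it is $C^{1,2}$ and solves $\partial_tu=\cL u$ \citep{Az,Fr}.
\item[(F3)] (Laplacian comparison.) Under Assumption~\ref{a:sec}, let $\rho=\dist(o,\cdot)$, $y\ne o$ and $\varepsilon>0$. Near $y$ there is a smooth $\tilde\rho\ge\rho$ such that, at $y$, we have $\tilde\rho=\rho$, $|\nabla\tilde\rho|=1$ and $\Delta\tilde\rho\le(d-1)(\rho^{-1}+L_R\rho)+\varepsilon$. This is the bound of \citet{Ca}, see \citet[Section~7.1]{P}, combined with $s\coth s\le1+s^2$.
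\end{enumerate}

\section{The Kolmogorov Equation and Langevin MCMC}
\subsection{Two Estimates for the Semigroup}
We need to know how $P_t\phi$ varies in time and in space. Both estimates are proved in Appendix~\ref{app:semigroup}.

\begin{lemma}\label{l:time}
Under Assumptions~\ref{a:lip} and~\ref{a:sec}, let $\delta(2L+dL_R)\le1$. If $\phi$ is bounded and $1$-Lipschitz, then
\[
 |P_t\phi(x)-\phi(x)|\le4\bigl(\sqrt{d\delta}+\delta|\beta(x)|\bigr),\qquad 0\le t\le\delta.
\]
\end{lemma}
Taking for $\phi$ an arbitrarily large constant shows that $P_t1=1$, so the diffusion does not explode. Next, put $m_0=m-L_{\Ric}/2$, $q_0=\max\{q+L_{\Ric}/2,0\}$, and
\begin{equation}\label{e:const}
 A=e^{(q_0\R^2+1)/4},\qquad \alpha_*=\min\{m_0,\R^{-2}\}/A .
\end{equation}
If $\R=0$, put instead $A=1$ and $\alpha_*=m_0$.

\begin{lemma}\label{l:space}
Under Assumptions~\ref{a:diss}--\ref{a:ric}, if $\phi$ is bounded and $1$-Lipschitz, then $P_t\phi$ is $Ae^{-\alpha_*t}$-Lipschitz.
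\end{lemma}
Up to constants, this is the contraction obtained from reflection coupling \citep{Ke,Cr} and a concave function of the distance \citep{CW,E}. Our proof uses the analytic form of that coupling, a two-point maximum principle, as in \citet{AC} and \citet{PP}.

\subsection{Langevin MCMC on Riemannian Manifolds}
\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:diss}--\ref{a:ric} hold, and suppose that $\beta(x^*)=0$ and $\dist(x_0,x^*)\le2\R$. Let $x_k$ follow \eqref{e:em}, and let $y(t)$ follow \eqref{e:sde} from a possibly random point $y_0$. Set
\[
 \kappa=\max\{1,L/m\},\qquad \mathcal C_0=1+4\kappa L+L^2\R^2+800\kappa^2d^2L_R .
\]
If $\delta\le1/\mathcal C_0$, then for every $K\ge1$,
\[
 W_1\bigl(x_K,y(K\delta)\bigr)\le Ae^{-\alpha_*K\delta}\,\E\dist(x_0,y_0)
 +CA\Bigl(\delta+\frac1{\alpha_*}\Bigr)\bigl(\kappa L\sqrt d+\kappa^5L_Rd^{7/2}\bigr)\sqrt\delta .
\]
\end{theorem}
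The proof is in Appendix~\ref{app:main}.

\subsubsection{Discussion of Theorem~\ref{t:main}}\label{s:disc}
\head{The original statement.} \citet[Theorem~1]{CZS} write $L_\beta'$ for $L$. They assume in addition that $\nabla R$ is bounded, that $m\ge2L_{\Ric}\ge0$, and that $q+L_{\Ric}\ge0$. With $\Lambda=(q+L_{\Ric})\R^2$ and $\alpha=\min\{\frac m{16},\frac1{2\R^2}\}e^{-\Lambda/2}$, their bound reads
\begin{equation}\label{e:old}
 e^{\Lambda/2}e^{-\alpha K\delta}\,\E\dist(x_0,y_0)+e^{\Lambda}\,\tilde O(\sqrt\delta).
\end{equation}
Here $\tilde O$ hides a polynomial in $L,d,L_R,\R,1/m,\log K,\log(1/\delta)$, and $1/\delta$ must exceed a polynomial in the first six of these. Their hypotheses give $m_0\ge3m/4$ and $q_0\R^2\le\Lambda$, so that
\[
 \alpha_*\ge\alpha,\qquad A\le e^{(\Lambda+1)/4},\qquad
 A(\delta+1/\alpha_*)\le e^{(\Lambda+1)/2}(1+\R^2+2/m).
\]
Thus Theorem~\ref{t:main} implies \eqref{e:old} as printed when $\Lambda\ge1$ or $\R=0$. In all cases it implies \eqref{e:old} with the first term multiplied by $e^{1/4}<1.3$.

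\head{The missing constant.} The original proof yields a factor $2$ in that term, which is dropped in its last display. Some factor larger than $1$ is necessary. On the circle $\mathbb R/2\pi\mathbb Z$, take $\beta=0$, $q=L_{\Ric}=0$, $m=1$, $\R=4$, $x_0=0$ and $y_0=1$. The scheme is exact. Letting $\delta\to0$ with $t=K\delta$ fixed, \eqref{e:old} would give $W_1(B_t,1+B_t)\le e^{-t/32}$, where $B$ is a real Brownian motion read modulo $2\pi$. But the test function $\dist(-1,\cdot)$ gives $W_1\ge1-2\,\mathbb P(|B_t|>1)=1-o(t)$ as $t\to0$.

\head{Polynomial degree.} The original theorem does not specify the degree of its polynomial, and we have not optimized ours. The one-step estimate of \citet[Lemma~4]{CZS} has a smaller leading curvature term, $L_Rd^{3/2}$.

\subsubsection{Proof Sketch of Theorem~\ref{t:main} and Theoretical Contributions}
Write $Q\phi(x)=\E\phi(\Exp_x(\delta\beta(x)+\sqrt\delta\zeta))$.

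\head{I. The one-step error.} In normal coordinates the metric is $I+O(L_R|v|^2)$. Estimating its derivatives would bring in $\nabla R$. If the Kolmogorov equation is kept in divergence form, however, every derivative of the metric can be moved onto a Gaussian density.

\begin{lemma}\label{l:step}
Under Assumptions~\ref{a:lip} and~\ref{a:sec}, let $\delta(2L+dL_R)\le1$. Let $\phi$ be bounded, and suppose that $P_t\phi$ is $1$-Lipschitz for $0\le t\le\delta$. Then for every $x$, with $S=\sqrt d+|\zeta|+\sqrt\delta\,|\beta(x)|$,
\[
 |Q\phi(x)-P_\delta\phi(x)|\le\delta^{3/2}\,\E\bigl[(LS+9dL_RS^5)\,e^{dL_R\delta S^2}\bigr].
\]
\end{lemma}

\head{II. A crude bound on the drift.} The size of the drift enters only through $\sqrt\delta\,|\beta(x)|$. We can therefore let the chain wander to distance $\delta^{-1/2}$, and ignore all cancellation in the noise. Let $\sg X=\inf\{s>0:\E e^{|X|^2/s^2}\le2\}$ be the sub-Gaussian norm.

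\begin{lemma}\label{l:drift}
In the setting of Theorem~\ref{t:main}, $\sg{\sqrt\delta\,\beta(x_k)}\le16\kappa\sqrt d$ for all $k$.
\end{lemma}

\head{III. Summation.} We telescope along the backward equation, as in \citet{TT}. Lemma~\ref{l:space} damps the one-step errors geometrically, so their sum is of order $\delta^{3/2}/(\alpha_*\delta)$.

\section{Diffusion Approximation of Non-Gaussian Walks}
Fix $y_0\in M$ and let $y_{k+1}=\Exp_{y_k}(\delta\beta(y_k)+\sqrt\delta\,\xi_k(y_k))$, where the $\xi_k$ are independent copies of a measurable random vector field $\xi$.

\begin{assumption}\label{a:noise}
For every $x$, the vector $\xi(x)$ has mean zero and identity covariance, and $\E|\xi(x)|^3\le\sigma^3$.
\end{assumption}

\begin{theorem}\label{t:walk}
Let Assumptions~\ref{a:lip}, \ref{a:sec} and~\ref{a:noise} hold, and let $|\beta|\le L_\beta$. Suppose $T=K\delta\le1/(20L)$, and put $\bar\sigma=\sigma+\sqrt T L_\beta$. Then
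\[
 W_1\bigl(y_K,\Exp_{y_0}(T\beta(y_0)+\sqrt T\zeta)\bigr)
 \le C(L\bar\sigma+L_R\bar\sigma^3)T^{3/2}+C\sigma^3\sqrt\delta\,\log(2K).
\]
\end{theorem}
The proof is in Appendix~\ref{app:walk}.

\subsection{Discussion of Theorem~\ref{t:walk}}
If $|\xi|\le L_\xi$, take $\sigma=L_\xi$, $\delta=T^3$ and $T\le1/(1+20L+L_\beta^2)$. Then $\bar\sigma\le2\sigma$, and the bound is $O(T^{3/2}\log(2/T))$ with a constant polynomial in $L,L_R,L_\xi$. This gives Theorem~2 of \citet{CZS}, without its assumptions on $\nabla R$, $\nabla^2R$, $\nabla\xi$ and $\nabla^2\xi$. (The dependence on $L$ is listed in their proof, though not in their statement.) We do not revisit the applications they draw from it.

\subsection{Proof Sketch and Theoretical Contributions}
\head{I. Merging steps.} Two consecutive geodesic steps of length $\ell$ can be merged into one at cost $O(L_R\ell^3)$, an estimate of the kind found in \citet{Ka}. We apply this to the two halves of the walk, recursively. The costs are summable because $3/2>1$. The same principle underlies the sewing lemma \citep{FP} and the dyadic construction that \citet{CZS} use for Gaussian noise.

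\head{II. A martingale central limit theorem.} Merging moves each increment by an isometry that depends only on its past. The merged noise is thus a martingale with identity conditional covariance, and Lindeberg's method applies, as in \citet{B} and \citet{Ro}.

\appendix
\section{Semigroup Estimates}\label{app:semigroup}
Both proofs use the same supersolution. Fix $o\in M$ and $\delta>0$ with $\delta(2L+dL_R)\le1$. Put
\[
 \rho=\dist(o,\cdot),\qquad a=\sqrt{d\delta}+\delta|\beta(o)|,\qquad h(t,y)=e^{2t/\delta}\bigl(a^2+\rho(y)^2\bigr).
\]
Where $\rho^2$ is smooth, (F3) and $2\rho|\beta(o)|\le\delta|\beta(o)|^2+\rho^2/\delta$ give
\[
 \cL\rho^2\le d+dL_R\rho^2+2\rho\bigl(|\beta(o)|+L\rho\bigr)\le(a^2+2\rho^2)/\delta ,
\]
and hence
\begin{equation}\label{e:super}
 (\partial_t-\cL)h>0 .
\end{equation}
At any other point, \eqref{e:super} holds once $\rho$ is replaced by the function $\tilde\rho$ of (F3), with $\varepsilon$ small. We use \eqref{e:super} only at a maximum of a function in which $h$ has a negative coefficient. The replacement preserves such a local maximum, so we may compute as if $h$ were smooth.

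\begin{proof}[Proof of Lemma~\ref{l:time}]
Take $o=x$ and $Z=P_t\phi-\phi(x)-h/(2a)$ on $[0,\delta]\times M$. Since $\rho\le(a^2+\rho^2)/(2a)$, we have $Z\le0$ at $t=0$. Also $Z\to-\infty$ as $\rho\to\infty$. If $Z$ were positive somewhere, it would attain a maximum with $t>0$. There $(\partial_t-\cL)Z\ge0$, contrary to \eqref{e:super}. So $P_t\phi(x)-\phi(x)\le e^2a/2\le4a$. Now apply this to $-\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:space}]
Define $f$ by $f(0)=0$ and
\[
 f'(r)=\exp\bigl(\tfrac14(q_0+\R^{-2})\max\{\R^2-r^2,0\}\bigr),
\]
with $f(r)=r$ if $\R=0$. Then $f$ is increasing and concave, and $r\le f(r)\le Ar$. Moreover,
\begin{equation}\label{e:f}
\begin{aligned}
 2f''+q_0rf'&=-\R^{-2}rf'\le-\alpha_*f &&\text{for } r<\R,\\
 -m_0rf'&=-m_0r\le-\alpha_*f &&\text{for } r\ge\R.
\end{aligned}
\end{equation}
For $\varepsilon>0$, let $u_\pm=P_t\phi\pm\varepsilon h$ and
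\[
 Z(t,x,y)=u_-(t,y)-u_+(t,x)-e^{-\alpha_*t}f(\dist(x,y)).
\]
It suffices to show that $Z\le0$ and then let $\varepsilon\to0$. Otherwise $Z$ attains a positive maximum on some $[0,T]\times M\times M$, at a point with $t>0$ and $r=\dist(x,y)>0$. If $r\ge\R$, replace $f$ by its tangent line at $r$. This preserves the maximum and makes $f''(r)=0$.

Let $\gamma$ be the geodesic from $x$ to $y$ given by Assumption~\ref{a:diss}, with parallel orthonormal frame $e_1=\gamma',e_2,\dots,e_d$. Consider a smooth variation of $\gamma$ with endpoints $x_s,y_s$ and length $\ell(s)$. Since $\ell(s)\ge\dist(x_s,y_s)$, the function
\[
 s\mapsto u_-(t,y_s)-u_+(t,x_s)-e^{-\alpha_*t}f(\ell(s))
\]
has a local maximum at $0$. We use the following variations.
\begin{enumerate}
\item[(i)] The endpoints move with velocities $\beta(x)$ and $\beta(y)$. Then $\ell'(0)$ is at most $qr$ if $r<\R$, and at most $-mr$ otherwise.
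\item[(ii)] The geodesic is extended to $[-s,r+s]$. Then $\ell(s)=r+2s$.
\item[(iii)] For $i\ge2$, the curve is $\tau\mapsto\Exp_{\gamma(\tau)}(se_i)$. Then $\ell_i'(0)=0$ and $\sum_{i\ge2}\ell_i''(0)=-\int_0^r\Ric(\gamma',\gamma')\le L_{\Ric}r$.
\end{enumerate}
Add the first derivative condition for (i) to half the sum of the second derivative conditions for (ii) and (iii). With $k=q_0$ if $r<\R$ and $k=-m_0$ otherwise, \eqref{e:f} gives
\[
 \cL u_-(t,y)-\cL u_+(t,x)\le e^{-\alpha_*t}\bigl(2f''(r)+krf'(r)\bigr)\le-\alpha_*e^{-\alpha_*t}f(r).
\]
By \eqref{e:super}, $\partial_tu_-<\cL u_-$ and $\partial_tu_+>\cL u_+$. Therefore $\partial_tZ<0$, which is impossible at a maximum with $t>0$.
\end{proof}

\section{Langevin MCMC}\label{app:main}
\subsection{The One-Step Error}
\begin{proof}[Proof of Lemma~\ref{l:step}]
\textbf{Step 1: The equation on the tangent space.}
Identify $T_xM$ isometrically with $\mathbb R^d$. Define
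\[
 J(v)=\Gamma_v^{-1}\circ(d\Exp_x)_v,\qquad \theta=\det J,\qquad \omega(v)=\cosh^d(\sqrt{L_R}\,|v|)-1 .
\]
We allow $\theta$ to vanish or change sign. By \eqref{e:jacobi}, $\|J-I\|\le\cosh(\sqrt{L_R}|v|)-1$. The determinant and the transposed adjugate are exterior powers of $J$, and $\|\wedge^kJ-I\|\le\|J^{\otimes k}-I\|\le(1+\|J-I\|)^k-1$. Hence
\begin{equation}\label{e:omega}
 \|J-I\|,\ \ \|\adj J-I\|,\ \ |\theta-1|\ \le\ \omega .
\end{equation}
For a $C^1$ vector field $X$ on $M$, write $\bar X(v)=\Gamma_v^{-1}X(\Exp_xv)$. On all of $\mathbb R^d$,
\begin{equation}\label{e:piola}
 \theta\cdot(\dv_MX)\circ\Exp_x=\dv\bigl(\adj(J)\bar X\bigr).
\end{equation}
To check this, orient $M$ near $\Exp_xv$ by $\Gamma_v$, and pull back $d(\iota_X\mathrm{vol})=(\dv_MX)\,\mathrm{vol}$. The form $\mathrm{vol}$ pulls back to $\theta\,dv$, and $\iota_X\mathrm{vol}$ pulls back to $\iota_{\adj(J)\bar X}\,dv$.

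Let $U(t,v)=P_{\delta-t}\phi(\Exp_xv)-\phi(x)$, $G=\overline{\nabla P_{\delta-t}\phi}$ and $b=\beta(x)$. By (F2) and \eqref{e:piola}, for $0<t<\delta$,
\begin{equation}\label{e:pde}
 \theta\,\partial_tU=-\tfrac12\dv\bigl(\adj(J)G\bigr)-\theta\langle\bar\beta,G\rangle,\qquad \nabla U=J^{\mathsf T}G .
\end{equation}
The hypotheses and Lemma~\ref{l:time} give
\begin{equation}\label{e:size}
 |G|\le1,\qquad |\bar\beta(v)-b|\le L|v|,\qquad |U(t,v)|\le|v|+4(\sqrt{d\delta}+\delta|b|).
\end{equation}

\textbf{Step 2: Integration against the Gaussian.}
Let $p_t$ be the density of $v_t=tb+\sqrt t\,\zeta$. With $\zeta=(v-tb)/\sqrt t$,
\[
 \nabla p_t=-\frac{\zeta}{\sqrt t}\,p_t,\qquad
 \partial_tp_t=-\dv\Bigl(\Bigl(b+\frac{\zeta}{2\sqrt t}\Bigr)p_t\Bigr),\qquad
 \partial_t\log p_t=\frac{|\zeta|^2-d}{2t}+\frac{\langle b,\zeta\rangle}{\sqrt t}.
\]
Set $H(t)=\int\theta Up_t\,dv$. Differentiate, and integrate by parts in the first two integrals using \eqref{e:pde}:
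\begin{align}
 H'(t)&=\int\theta\,(\partial_tU)\,p_t+\int U\,\partial_tp_t+\int(\theta-1)U\,\partial_tp_t\notag\\
 &=\E\Bigl[\Bigl\langle G,\ \bigl(J-\adj(J)^{\mathsf T}\bigr)\frac{\zeta}{2\sqrt t}+Jb-\theta\bar\beta\Bigr\rangle
 +(\theta-1)\,U\,\partial_t\log p_t\Bigr],\label{e:key}
\end{align}
where all functions are evaluated at $(t,v_t)$. To justify this, first insert a smooth compactly supported cutoff $\chi(v/n)$ into $H$, with $\chi=1$ near $0$. After integration by parts no second derivative of $P_{\delta-t}\phi$ remains. By \eqref{e:omega} and \eqref{e:size}, every factor multiplying $p_t$ grows at most exponentially in $|v|$. We may thus let $n\to\infty$, locally uniformly in $t\in(0,\delta)$. Dominated convergence also shows that $H(t)=\E[\theta(v_t)U(t,v_t)]$ is continuous on $[0,\delta]$.

\textbf{Step 3: Bounding the terms.}
Put $\mathcal E=e^{dL_R\delta S^2}$. For $t\le\delta$ we have
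\[
 |v_t|\le\sqrt t\,S,\qquad |b|\le S/\sqrt t,\qquad |U|\le5\sqrt\delta\,S,\qquad |\partial_t\log p_t|\le S^2/t .
\]
Since $\cosh s\le e^{s^2}$, also $1+\omega\le\mathcal E$ and $\omega\le dL_RtS^2\mathcal E$. Finally, $|Jb-\theta\bar\beta|\le2\omega|b|+(1+\omega)L|v_t|$. As $S\ge1$, \eqref{e:key} yields
\[
 |H'(t)|\le\sqrt\delta\ \E\bigl[(LS+8dL_RS^5)\mathcal E\bigr].
\]
At the endpoints, $H(0)=P_\delta\phi(x)-\phi(x)$ and
\[
 H(\delta)=Q\phi(x)-\phi(x)+\E\bigl[(\theta(v_\delta)-1)U(\delta,v_\delta)\bigr].
\]
Since $|U(\delta,v)|\le|v|$, the last expectation is at most $dL_R\delta^{3/2}\E[S^3\mathcal E]$ in absolute value. Integrating the bound on $H'$ proves the lemma.
\end{proof}

\subsection{The Drift Along the Chain}
\begin{proof}[Proof of Lemma~\ref{l:drift}]
Let $\mu=L/\kappa=\min\{m,L\}$. A point $y$ at distance $\rho>0$ from $x^*$ is reached by a minimizing geodesic from $x^*$ whose terminal unit tangent $n$ satisfies
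\[
 \langle\beta(y),n\rangle\le-\mu\rho+2L\R .
\]
This follows from Assumption~\ref{a:diss} if $\rho\ge\R$, and from $|\beta(y)|\le L\rho$ otherwise.

Put $r_k=\dist(x_k,x^*)$, $v=\delta\beta(x_k)+\sqrt\delta\zeta_k$, $c(s)=\Exp_{x_k}(sv)$ and $\rho(s)=\dist(c(s),x^*)$. On $[0,1]$ we have $|c'-\delta\beta(c)|\le\delta L|v|+\sqrt\delta|\zeta_k|$. The function $\rho$ is Lipschitz, and the first variation formula gives, for almost every $s$,
\[
 \rho'(s)\le\delta\bigl(-\mu\rho(s)+2L\R\bigr)+\delta L|v|+\sqrt\delta|\zeta_k| .
\]
(At almost every zero of $\rho$ we have $\rho'=0$, so the bound holds there too.) Insert $\rho(s)\ge r_k-|v|$ and $|v|\le\delta Lr_k+\sqrt\delta|\zeta_k|$, and integrate. Since $\delta\le1/(4\kappa L)$,
\[
 r_{k+1}\le(1-\mu\delta/2)\,r_k+2\delta L\R+2\sqrt\delta|\zeta_k| .
\]
Let $z_k=\sqrt\delta Lr_k$ and $\lambda=\mu\delta/2$. As $\sqrt\delta L\R\le1$, we obtain
\[
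 z_0\le2,\qquad z_{k+1}\le(1-\lambda)z_k+\lambda\cdot4\kappa(1+|\zeta_k|).
\]
Now $\sg1\le2$, and $\sg{\zeta}\le2\sqrt d$ because $\E e^{|\zeta|^2/(4d)}=(1-\frac1{2d})^{-d/2}\le2$. The triangle inequality and induction give $\sg{z_k}\le16\kappa\sqrt d$. It remains to note that $\sqrt\delta|\beta(x_k)|\le z_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
\begin{proof}
Let $S_k=\sqrt d+|\zeta_k|+\sqrt\delta|\beta(x_k)|$ and $B=20\kappa\sqrt d$. Lemma~\ref{l:drift} gives $\sg{S_k}\le B$, and the stepsize condition gives $dL_R\delta\le1/(2B^2)$. Since $s^ne^{s^2/2}\le Ce^{s^2}$ for $n=1,5$ and $s\ge0$,
\[
 \E\bigl[(LS_k+9dL_RS_k^5)\,e^{dL_R\delta S_k^2}\bigr]\le D:=C(LB+dL_RB^5).
\]
Let $\phi$ be bounded and $1$-Lipschitz, and put $\phi_k=P_{(K-1-k)\delta}\phi$. By Lemma~\ref{l:space}, $P_t\phi_k$ is $Ae^{-\alpha_*(K-1-k)\delta}$-Lipschitz for all $t\ge0$. The Markov property and Lemma~\ref{l:step} give
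\begin{align*}
 \bigl|\E\phi(x_K)-P_{K\delta}\phi(x_0)\bigr|
 &=\Bigl|\sum_{k=0}^{K-1}\E\bigl[Q\phi_k(x_k)-P_\delta\phi_k(x_k)\bigr]\Bigr|\\
 &\le AD\delta^{3/2}\sum_{j\ge0}e^{-\alpha_*j\delta}\le AD\Bigl(\delta+\frac1{\alpha_*}\Bigr)\sqrt\delta .
\end{align*}
By Lemma~\ref{l:space} again, $|P_{K\delta}\phi(x_0)-\E\phi(y(K\delta))|\le Ae^{-\alpha_*K\delta}\,\E\dist(x_0,y_0)$. Add the two bounds and apply (F1).
\end{proof}

\section{Non-Gaussian Approximation}\label{app:walk}
We work in the setting of Theorem~\ref{t:walk}. Jensen's inequality gives $\sigma\ge\sqrt d$, and so $\E|\zeta|^3\le3\sigma^3$.

\begin{lemma}\label{l:merge}
Let $a,v\in T_xM$, $w\in T_yM$ and $z=\Exp_xa$. Let $O:T_yM\to T_xM$ be parallel transport along a minimizing geodesic from $y$ to $z$, followed by $\Gamma_a^{-1}$. With $\ell=|a|+|v|+|w|$,
\[
 \dist(\Exp_yw,\Exp_xv)\le\tfrac{21}{20}\dist(y,z)+|a+Ow-v|+20L_R\ell^3 .
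\]
\end{lemma}
\begin{proof}
The left side is at most $\dist(y,z)+\ell$, which suffices if $L_R\ell^2\ge1/20$. Assume the contrary. If $X$ is a field along a curve $c$ with $|X|\le\ell$, then by \eqref{e:jacobi} the curve $s\mapsto\Exp_{c(s)}X(s)$ has speed at most
\[
 |c'+D_sX|+L_R\ell^2\bigl(|c'|+|D_sX|\bigr).
\]
First let $c$ be the geodesic from $y$ to $z$, with $X$ parallel and $X(0)=w$. This joins $\Exp_yw$ to $\Exp_z(\Gamma_aOw)$ by a curve of length at most $\frac{21}{20}\dist(y,z)$. Next let $c(s)=\Exp_x(sa)$ and $X(s)=\Gamma_{sa}((1-s)v+sOw)$. This joins $\Exp_xv$ to the same point by a curve of length at most $|a+Ow-v|+L_R\ell^3$.
\end{proof}

\begin{lemma}\label{l:clt}
Let $N_n=\sum_{k<n}\eta_k$ in $\mathbb R^d$. Suppose that, given the past, each $\eta_k$ has mean zero, identity covariance and third absolute moment at most $\sigma^3$. Then
\[
 \|N_n\|_{L^3}\le2\sigma\sqrt n,\qquad W_1(N_n,\sqrt n\,\zeta)\le C\sigma^3\log(2n).
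\]
\end{lemma}
\begin{proof}
The Hessian of $|z|^3$ has norm $6|z|$. By Taylor's formula,
\[
 \E|N_{k+1}|^3-\E|N_k|^3\le3\,\E\bigl[(|N_k|+|\eta_k|)|\eta_k|^2\bigr]\le3\sigma^3(\sqrt k+1).
\]
Summing over $k<n$ gives the first claim.

For the second, let $\phi$ be $1$-Lipschitz and $\phi_j(z)=\E\phi(z+\sqrt j\,\zeta)$. For $j\ge1$,
\[
 |\partial_w^3\phi_j(z)|=j^{-1}\bigl|\E\bigl[\partial_w\phi(z+\sqrt j\,\zeta)\,(\langle w,\zeta\rangle^2-|w|^2)\bigr]\bigr|\le2|w|^3/j .
\]
We have $\phi_{j+1}(z)=\E\phi_j(z+\zeta)$, and the first two conditional moments of $\eta_k$ match those of $\zeta$. Taylor's formula therefore gives $|\E\phi_j(N_{k+1})-\E\phi_{j+1}(N_k)|\le2\sigma^3/j$. Summing with $j=n-k$ yields $|\E\phi_1(N_n)-\phi_{n+1}(0)|\le2\sigma^3(1+\log n)$. Replacing $\phi_1$ by $\phi$ and $\phi_{n+1}$ by $\phi_n$ costs at most $2\sqrt d\le2\sigma^3$.
\end{proof}

Let $\F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. For $0\le i<j\le K$ and $t=(j-i)\delta$, call a vector \emph{admissible} for $[i,j]$ if it has the form
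\[
 V=t\beta(y_i)+\sqrt\delta\sum_{k=i}^{j-1}O_k\,\xi_k(y_k),
\]
where each $O_k:T_{y_k}M\to T_{y_i}M$ is an $\F_k$-measurable linear isometry. Given $\F_i$, Lemma~\ref{l:clt} applies to this sum. In particular, $\|V\|_{L^3}\le2\bar\sigma\sqrt t$.

\begin{lemma}\label{l:halve}
Let $D=10(2L\bar\sigma+20L_R(6\bar\sigma)^3)$. Every $[i,j]$ has an admissible vector $V_{ij}$ with
\[
 e_{ij}:=\E\dist(y_j,\Exp_{y_i}V_{ij})\le Dt^{3/2}.
\]
\end{lemma}
\begin{proof}
We use induction on $j-i$. If $j=i+1$, the choice $O_i=I$ gives $e_{ij}=0$. Otherwise let $l=\lfloor(i+j)/2\rfloor$. In Lemma~\ref{l:merge} take $x=y_i$, $y=y_l$, $a=V_{il}$ and $w=V_{lj}$. Choose the minimizing geodesic measurably, so that $O$ is $\F_l$-measurable. Define $v=V_{ij}$ by keeping the isometries of $V_{il}$ for $k<l$, and composing those of $V_{lj}$ with $O$ for $k\ge l$. This vector is admissible. The noise cancels in $a+Ow-v$, so
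\[
 |a+Ow-v|=(j-l)\delta\,|O\beta(y_l)-\beta(y_i)|\le tL\bigl(\dist(y_l,\Exp_{y_i}a)+|a|\bigr).
\]
Since $tL\le1/20$ and $\|\ell\|_{L^3}\le6\bar\sigma\sqrt t$, Lemma~\ref{l:merge} and the triangle inequality give
\[
 e_{ij}\le e_{lj}+\tfrac{11}{10}e_{il}+\tfrac1{10}Dt^{3/2}.
\]
Each half has duration at most $2t/3$, so by induction $e_{il}+e_{lj}\le\sqrt{2/3}\,Dt^{3/2}$. Finally, $\frac{11}{10}\sqrt{2/3}<\frac9{10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:walk}]
Let $V=V_{0K}$ and $V'=T\beta(y_0)+\sqrt T\zeta$. Both have $L^3$ norm at most $2\bar\sigma\sqrt T$. By Lemma~\ref{l:clt} they can be coupled so that $\E|V-V'|\le C\sigma^3\sqrt\delta\log(2K)$. Lemma~\ref{l:merge} with $x=y=y_0$ and $a=0$ gives
\[
 \E\dist(\Exp_{y_0}V,\Exp_{y_0}V')\le\E|V-V'|+CL_R\bar\sigma^3T^{3/2}.
\]
Add the bound $e_{0K}\le DT^{3/2}$ of Lemma~\ref{l:halve}.
\end{proof}

\end{document}
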